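# Worst-case information in the predictions of VC classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional conditional mutual information ($f$-CMI) measures what the predictions on $m$ out of $n$ train-test pairs reveal about the train-test split. The choice $m=1$ gives the tightest generalization bound, but its guarantee for VC classes is inherited from $m=n$ and contains a logarithmic factor. We ask how much is gained by decreasing $m$. For every binary class and every $m$, we determine the worst-case $f$-CMI up to universal constants. After rescaling by $n/m$, it is the log growth function at $m$, plus the logarithm of the largest number of labelings of $n$ points in a Hamming ball whose radius is the VC dimension. We also show that the single-pair bound is $O(n^{-1/2})$ for all algorithms and distributions exactly when the star number is finite. For linear classifiers in dimension at least four, the whole logarithmic factor remains.

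## 1 Introduction

A classifier that overfits must behave differently on training and test examples, so its predictions reveal which examples it has seen. Harutyunyan et al. [1] turned this observation into a family of generalization bounds. In the supersample setting of Steinke and Zakynthinou [2], one example from each of $n$ pairs is used for training, and the bounds measure what the predictions on $m$ random pairs reveal about this choice. They improve as $m$ decreases, and the case $m=1$ can be estimated for large neural networks.

The size of this improvement is not understood even for VC classes. For a class of VC dimension $d$, the guarantee in [1] is $O(\sqrt{d\log(en/d)/n})$, obtained by counting the labelings of all $2n$ examples. The worst-case generalization gap is only of order $\sqrt{d/n}$. Since the single-pair bound looks at two predictions at a time, it is unclear whether it has to pay for this count.

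We identify the complexity that it does pay for. We first give a formula for the worst-case $f$-CMI of every class at every subset size (Sec. 3). The growth function enters only at $m$, while the sample size enters through a local count of labelings. For thresholds this reduces the total information from order $\log n$ to a constant, whereas for intervals nothing is gained. We then show that the star number decides whether the single-pair bound has the optimal dependence on $n$.

In Sec. 4 we prove that the logarithm is unavoidable for linear classifiers and that single-pair information is not subadditive under ensembling. We also show that randomly flipping the predictions removes the logarithm for every VC class.

## 2 Generalization bounds with predictions on $m$ pairs

This section fixes notation and recalls the bounds we study. Proofs of the new results are in Appendix A.

**Preliminaries.** Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$, with $1\le d\le n$. An *algorithm* $f$ is a measurable, possibly randomized map from $n$ labeled examples to a hypothesis $h\in\mathcal H$. It is an *empirical risk minimizer* (ERM) if $h$ always minimizes the training 0-1 loss over $\mathcal H$.

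The supersample $\tilde Z=(\tilde Z_{i,0},\tilde Z_{i,1})_{i\in[n]}$ consists of $2n$ i.i.d. examples from a distribution $\mathcal D$. An independent uniform vector $S\in\{0,1\}^n$ selects the training examples $(X_i,Y_i)=\tilde Z_{i,S_i}$. We write $\varepsilon_i=1-2S_i$ and $F_i=(h(\tilde X_{i,0}),h(\tilde X_{i,1}))$. For a uniformly random subset $u\subseteq[n]$ of size $m$, define
$$
T_m(f,\mathcal D)=\frac nm\,\mathbb E_u\, I(F_u;S_u\mid\tilde Z),\qquad
B_m(f,\mathcal D)=\mathbb E_{\tilde z,u}\sqrt{\frac2m I(F_u;S_u\mid \tilde Z=\tilde z)}.
$$
Thus $T_n$ is the full $f$-CMI, and $T_1=\sum_i I(F_i;S_i\mid\tilde Z)$ is the total single-pair information. Let $\mathrm{gap}(f,\mathcal D)$ be the expected difference between the population and empirical 0-1 risks.

**Theorem 2.1** (Thm. 3.1, Proposition 3 and Thm. 4.1 of [1]). *Both $T_m$ and $B_m$ are non-decreasing in $m$, and*
$$
|\mathrm{gap}|\le B_m\le\sqrt{2T_m/n},\qquad T_n\le Cd\log(en/d).
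$$

The *star number* $\mathfrak s$ [3] is the largest $N$ for which there are points $x_1,\dots,x_N$ and hypotheses $h_0,\dots,h_N\in\mathcal H$ such that, for $i,j\in[N]$, $h_j(x_i)\ne h_0(x_i)$ exactly when $i=j$. It is at least $d$ and may be infinite. It equals $2$ for thresholds and is infinite for intervals.

## 3 Worst-case functional conditional mutual information

Our formula uses two counts of labelings. Let $\mathcal H|_\Omega$ denote the restriction of $\mathcal H$ to $\Omega\subseteq\mathcal X$.

**Definition 3.1.** The log growth function and its local version are
$$
\gamma(m)=\max_{|\Omega|\le m}\log\big|\mathcal H|_\Omega\big|,
$$
$$
\lambda(n)=\max_{|\Omega|\le n,\ g_0\in\{0,1\}^\Omega}\log\big|\{g\in\mathcal H|_\Omega:\ g\text{ differs from }g_0\text{ on at most }d\text{ points}\}\big|.
$$

A shattered set shows that $\lambda(n)\ge d\log2$, and clearly $\lambda(n)\le\gamma(n)$.

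**Theorem 3.1.** *For every class $\mathcal H$ and every $m\in[n]$,*
$$
\sup_{f,\mathcal D}T_m(f,\mathcal D)\asymp\lambda(n)+\gamma(m).
$$
*Furthermore, every ERM $f$ satisfies $\sup_{\mathcal D}T_1(f,\mathcal D)\asymp\lambda(n)$.*

The second statement shows that the worst case at $m=1$ needs no algorithm designed to leak information. The table compares the two ends of the range of $m$, on infinite domains.

| Class | Order of $\sup T_1$ | Order of $\sup T_n$ |
|---|---|---|
| Thresholds | $1$ | $\log(en)$ |
| Intervals | $\log(en)$ | $\log(en)$ |
| $d-1$ thresholds and one singleton, on disjoint domains | $d+\log n$ | $d\log(en/d)$ |
| Sets of at most $d$ points | $d\log(en/d)$ | $d\log(en/d)$ |

The last two classes have the same VC dimension, the same star number, and log growth functions of the same order. These parameters therefore do not determine the single-pair information.

For the upper bound, we use a third independent example to replace one of the two queried points by a probe common to all pairs. The posterior means of the signs $\varepsilon_i$ then range over weighted copies of $\mathcal H$, whose local entropy is $O(\lambda(n))$. For the lower bound, we choose the masses of the points at random, so that all labelings in a Hamming ball contribute to overfitting.

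**Remark 1.** Thm. 4.1 of [1] holds for each fixed supersample, but the expectation over $\tilde Z$ in our Thm. 3.1 is necessary. Take thresholds, $n=k2^k$, and $2^k$ blocks, where block $j$ consists of $k$ pairs with inputs $(2j,2j+1)$. With probability at least $1-1/e$, some block has all its selectors equal to zero. Let the algorithm put the threshold between the inputs of one such block, and outside all blocks if there is none. Lemma 1(b), applied to the event that the two predictions in $F_i$ differ, gives $\sum_iI(F_i;S_i)\ge ck$. This is of order $\log n$.

Next we relate $\lambda$ to the star number.

**Proposition 1.** $\ \log(1+\min\{n,\mathfrak s\})\le\lambda(n)\le3d\log(e\min\{n,\mathfrak s\}/d)$.

Together with Thm. 3.1 and the Sauer–Shelah lemma, this sharpens Thm. 2.1.

**Corollary 1.** *For every algorithm, every distribution and every $m\in[n]$,*
$$
B_m\le C\sqrt{\frac{\lambda(n)+\gamma(m)}n}\le C\sqrt{\frac dn\log\frac{e\min\{n,\mathfrak s+m\}}d}.
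$$

It also follows that $\sup T_1$ is bounded in $n$ exactly when $\mathfrak s<\infty$. This does not yet settle the behavior of $B_1$, where the expectations are outside the square root: information concentrated on a few pairs or on rare supersamples contributes little to $B_1$. A different construction shows that the same dichotomy holds.

**Theorem 3.2.** *If $\mathfrak s<\infty$, then $\sup_{f,\mathcal D}\sqrt n\,B_1\le C\sqrt{d\log(e\mathfrak s/d)}$. If $\mathfrak s=\infty$, then $\sup_{f,\mathcal D}\sqrt n\,B_1\to\infty$ as $n\to\infty$.*

We do not determine the rate of this divergence for every class. The next section shows that it can be as fast as Corollary 1 allows.

## 4 Applications

### 4.1 Linear classifiers

For halfspaces, neither decreasing $m$ nor keeping the expectations outside the square root improves the worst-case order.

**Theorem 4.1.** *Let $\mathcal H$ be the class of affine halfspaces in $\mathbb R^p$, where $4\le p<n$. For every $m\in[n]$,*
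$$
\sup_{f,\mathcal D}B_m(f,\mathcal D)\asymp\sqrt{\frac pn\log\frac{en}p}.
$$
*Furthermore, for all integers $5\le d\le\min\{n,s\}$, some class with VC dimension at most $d$ and star number at most $s$ has*
$$
\sup_{f,\mathcal D}B_1\ge c\sqrt{\frac dn\log\frac{e\min\{n,s\}}d}.
$$

Thus the dependence of Corollary 1 on $d$, $\mathfrak s$ and $n$ is optimal at $m=1$.

### 4.2 Ensembling algorithms

The full $f$-CMI of an ensemble is at most the sum over its members, and it is noted in [1, Sec. 4.1] that the proof does not extend to proper subsets. The inequality itself fails by an unbounded factor, already for a conjunction of two thresholds.

Let $f$ be a deterministic ERM for intervals, and let $f_1,f_2$ output the two rays whose intersection is the output of $f$. By Thm. 3.1 and Proposition 1, $T_1(f_1,\mathcal D)+T_1(f_2,\mathcal D)\le C$ for every $\mathcal D$, while $T_1(f,\mathcal D)\ge c\log n$ for some $\mathcal D$.

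### 4.3 Noisy predictions

The extra information in the lower bounds comes from rare predictions. We can suppress it by adding noise for the purpose of analysis, a device used for stable algorithms in [1, Sec. 4.3]. Let $F'$ be obtained by flipping each of the $2n$ entries of $F$ independently with probability $1/4$.

**Proposition 2.** *For every algorithm and every $\tilde z$, we have $\sum_iI(F_i';S_i\mid\tilde Z=\tilde z)\le Cd$. Consequently,*
$$
|\mathrm{gap}|\le\frac2n\sum_{i=1}^n\mathbb E_{\tilde z}\sqrt{2I(F'_i;S_i\mid\tilde Z=\tilde z)}\le C\sqrt{d/n}.
$$

The middle expression still involves only two binary predictions and one selector at a time, and it has the optimal worst-case order on every VC class.

## 5 Related Work

To our knowledge, the best previous guarantee on $T_m$ for arbitrary algorithms was the growth function bound at $m=n$. It appears in [1] and, for evaluated CMI, in Haghifam et al. [4]. The two quantities coincide here, because binary predictions and 0-1 losses determine each other given the supersample. Hellström and Durisi [5] develop samplewise evaluated bounds and extend the counting argument to multiclass problems.

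The closest result to our dichotomy is also in [4]. For realizable distributions, releasing the version space has bounded CMI exactly when $\mathfrak s<\infty$, with upper bound $2\mathfrak s\log2$. That bound covers ERMs that depend on the data only through the version space. Ours concerns single pairs, covers all algorithms and distributions, and is logarithmic in $\mathfrak s$.

Other work changes the algorithm or the information measure. Hanneke and Wang [6] construct an improper learner with evaluated CMI $O(d)$ in the realizable case. Hafez-Kolahi et al. [7] obtain the rate $\sqrt{d/n}$ from a chained CMI bound. Wang and Mao [8] use smaller loss-based quantities, to which our lower bounds do not apply.

Our upper bound uses offset processes [9] and local entropy, which Zhivotovskiy and Hanneke [10] related to the star number and to the risk of ERM. Lemma 2 adapts the shallow packing arguments of Mustafa [11] and Kupavskii and Zhivotovskiy [12]. Proposition 1 uses a leave-one-out count from Hanneke [13], who obtained the factor $d\log(\mathfrak s/d)$ for the risk of realizable ERM. Lemma 4 adapts an inequality of Barvinok and Samorodnitsky [14] for logistic weights. The proof of Thm. 4.1 combines the dyadic rectangles of Pach and Tardos [15] with a Riesz product of the kind introduced by Halász [16].

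## A Auxiliary statements and proofs

**Fact 1** (one-inclusion prediction [17]). For every $t$ there is a deterministic rule that, given $t$ i.i.d. points labeled by a member of $\mathcal H$, returns a classifier with expected error at most $d/(t+1)$.

**Fact 2** (Dudley's inequality; Thms. 8.1.6 and 8.3.18 of [18]). Let $\varepsilon$ be a uniform sign vector. Let $\Theta$ be a finite set of vectors of norm at most $r$ that contains $0$ and can be covered by $\mathcal N(\delta)$ Euclidean balls of radius $\delta$. Then
$$
\Big\|\max_{\theta\in\Theta}\langle\varepsilon,\theta\rangle\Big\|_{L^4}\le C\Big(r+\int_0^r\sqrt{\log\mathcal N(\delta)}\,\mathrm d\delta\Big).
$$
If a set family $\mathcal A$ has VC dimension at most $d'$, where $d'\ge1$, then $\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\theta_i\varepsilon_i\le C\sqrt{d'}\|\theta\|_2$ for every vector $\theta$.

**Fact 3** (Shearer's inequality [19]). If a random index set $Q$ is independent of a finite-valued random vector $V$ and contains each index with probability at least $p$, then $H(V_Q\mid Q)\ge pH(V)$.

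We also use an elementary moment estimate. Let $\Sigma$ be a sum of $n$ i.i.d. symmetric variables in $\{0,\pm1\}$, each nonzero with probability $p\ge1/n$. Then $\mathbb E\Sigma^2=np$ and $\mathbb E\Sigma^4\le4(np)^2$, so Hölder's inequality gives
$$
\mathbb E|\Sigma|\ge\tfrac12\sqrt{np}.\tag{1}
$$

**Lemma 1.** *Let $S$ be a uniform bit and $\varepsilon=1-2S$, and let $V$ have law $P_j$ given $S=j$.*

*(a) If $V$ is finite-valued, then $I(V;S)\le\mathbb E\big[\mathbb E[\varepsilon\mid V]^2\big]$. Moreover, with $\mathrm{Hel}^2(P_0,P_1)=\sum_v(\sqrt{P_0(v)}-\sqrt{P_1(v)})^2$,*
$$
\tfrac14\mathrm{Hel}^2(P_0,P_1)\le I(V;S)\le\mathrm{Hel}^2(P_0,P_1).
$$

*(b) If an event $E$ is determined by $V$ and its two conditional probabilities given $S$ are $a$ and $b$, in either order, then (with $0/0=0$)*
$$
I(V;S)\ge\frac{(\mathbb E[\varepsilon\mathbf 1_E])^2}{2\,\mathbb P(E)}=\frac{(a-b)^2}{4(a+b)}\ge\frac29(a-2b).
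$$

*Proof.* The KL divergence from a sign with mean $\theta$ to a uniform sign lies in $[\theta^2/2,\theta^2]$. Hence $I(V;S)\in[\Delta/2,\Delta]$, where
$$
\Delta=\mathbb E\big[\mathbb E[\varepsilon\mid V]^2\big]=\sum_v\frac{(P_0(v)-P_1(v))^2}{2(P_0(v)+P_1(v))}\in\big[\tfrac12\mathrm{Hel}^2,\mathrm{Hel}^2\big].
$$
For (b), replace $V$ by $\mathbf 1_E$ and keep one term of the sum. The last inequality is equivalent to $(a-5b)^2\ge0$. ∎

### A.1 Proof of the upper bound in Thm. 3.1

**Lemma 2.** *Let $\mu$ be a finite measure on a set $\Omega$ of at most $n$ points. Suppose that $\mu(g\ne g')\in(\delta,16\delta]$ for all distinct $g,g'$ in $\mathcal G\subseteq\mathcal H|_\Omega$. Then $\log|\mathcal G|\le C\lambda(n)$.*

*Proof.* Assume $|\mathcal G|\ge2$ and rescale so that $\mu$ is a probability measure. Then $\delta<1$. Fix $g_0\in\mathcal G$ and draw $t=\lceil8d/\delta\rceil$ points from $\mu$. For any $g\in\mathcal G$, Markov's inequality shows that each of the following events has probability at least $3/4$:

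- The rule of Fact 1, given the labels of $g$, has error less than $\delta/2$.
- The hypothesis $g$ differs from $g_0$ on at most $64\delta t\le576d$ sampled points.

Fix a sample for which both events hold for at least half of $\mathcal G$. Two such hypotheses cannot agree on the sample, since they would be at distance less than $\delta/2$ from the same classifier. We thus have at least $|\mathcal G|/2$ distinct labelings of a subset of $\Omega$, all within Hamming distance $jd$ of $g_0$, where $j=576$.

Color this subset independently and uniformly with $j$ colors. A set of size at most $jd$ has at most $d$ points of each color with probability at least
$$
\frac{(jd)!}{(d!)^j\,j^{jd}}\ge e^{-jd}.
$$
So for some coloring, at least $e^{-jd}|\mathcal G|/2$ of the labelings are within distance $d$ of $g_0$ on every color class. There are at most $e^{j\lambda(n)}$ such labelings. The claim follows because $\lambda(n)\ge d\log2$. ∎

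**Lemma 3.** *Fix points $x_1,\dots,x_N$ with $N\le n$, and let $S_1,\dots,S_N$ be independent uniform bits. Let $h\in\mathcal H$ and $V$ be random and depend on these bits arbitrarily. If $V$ takes at most $M$ values, then*
$$
\sum_{i=1}^NI(V,h(x_i);S_i)\le C(\lambda(n)+\log M).
$$

*Proof.* Since $h(x_i)$ is binary, we can write
$$
\Phi_i:=\mathbb E[\varepsilon_i\mid V,h(x_i)]=a_i(V)+b_i(V)h(x_i).
$$
By Lemma 1(a) and the identity $\mathbb E[\varepsilon_i\Phi_i]=\mathbb E\Phi_i^2$,
$$
\sum_iI(V,h(x_i);S_i)\le\mathbb E\|\Phi\|^2=\mathbb E\big[2\langle\varepsilon,\Phi\rangle-\|\Phi\|^2\big].\tag{2}
$$
The vector $\Phi$ lies in the finite set $\Theta=\{0\}\cup\bigcup_v\Theta_v$, where
$$
\Theta_v=\{(a_i(v)+b_i(v)g(x_i))_i:g\in\mathcal H\}.
$$
Squared distances in $\Theta_v$ have the form $\mu_v(g\ne g')$, where $\mu_v$ puts mass $b_i(v)^2$ on $x_i$ for each $i$.

Points in a ball of radius $r$ that are more than $r/2$ apart have squared distances in $(r^2/4,4r^2]$. By Lemma 2, the part of $\Theta$ in any ball of radius $r$ is therefore covered by $e^L$ balls of radius $r/2$, where $L=C(\lambda(n)+\log M)\ge1$. Iterating gives $\delta$-covers of log size at most $L\log_2(2r/\delta)$. By Fact 2,
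$$
W_r:=\max_{\theta\in\Theta,\ \|\theta\|\le r}\langle\varepsilon,\theta\rangle\quad\text{satisfies}\quad\mathbb EW_r^4\le Cr^4L^2.
$$
Put $r_k=2^k\sqrt L$ and split according to whether $\|\Phi\|\le r_0$ or $r_{k-1}<\|\Phi\|\le r_k$. Using $(a-b)_+\le a^4/b^3$, we bound (2) by
$$
2\,\mathbb EW_{r_0}+\sum_{k\ge1}\mathbb E\big(2W_{r_k}-r_k^2/4\big)_+\le CL+\sum_{k\ge1}\frac{CL^2}{r_k^2}\le CL.\qquad∎
$$

We now prove the upper bound. Note that $\gamma(2m)\le2\gamma(m)$. If $m>n/2$, then $T_m\le2\gamma(2m)\le4\gamma(m)$. So assume $m\le n/2$. The chain rule and the independence of the selectors give [1, Lemma 4]
$$
I(F_u;S_u\mid\tilde Z)\le\sum_{i\in u}I(F_u;S_i\mid\tilde Z,S_{u\setminus\{i\}}).\tag{3}
$$

Fix a set $v$ of size $m-1$ and an index $i\notin v$. Write $(Z_0,Z_1)$ for the $i$-th pair, and let $Z'=(X',Y')\sim\mathcal D$ be independent of everything else. Given $(\tilde Z_{-i},S_v)$, let $P_z^{x,x'}$ be the law of $(F_v,h(x),h(x'))$ when the $i$-th training example is $z$. This is well defined because the algorithm never sees the other member of the pair. By Lemma 1(a) and the triangle inequality,
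$$
\begin{aligned}
I(F_v,F_i;S_i\mid\tilde Z,S_v)
&\le\mathbb E\,\mathrm{Hel}^2\big(P_{Z_0}^{X_0,X_1},P_{Z_1}^{X_0,X_1}\big)\\
&\le2\,\mathbb E\,\mathrm{Hel}^2\big(P_{Z_0}^{X_0,X_1},P_{Z'}^{X_0,X_1}\big)+2\,\mathbb E\,\mathrm{Hel}^2\big(P_{Z_1}^{X_0,X_1},P_{Z'}^{X_0,X_1}\big)\\
&=4\,\mathbb E\,\mathrm{Hel}^2\big(P_{Z_0}^{X_0,X'},P_{Z_1}^{X_0,X'}\big)\\
&\le16\,I\big(F_v,h(X'),h(\tilde X_{i,0});S_i\mid\tilde Z,S_v,X'\big).
\end{aligned}
$$
The equality holds because $Z_0,Z_1,Z'$ are i.i.d. given $(\tilde Z_{-i},S_v)$, and swapping the two queried points preserves the Hellinger distance.

Use the same $X'$ for all $i\notin v$ and condition on $(\tilde Z,S_v,X')$. Then $V=(F_v,h(X'))$ takes at most $e^{\gamma(2m)}$ values, so Lemma 3 gives
$$
\sum_{i\notin v}I(F_v,F_i;S_i\mid\tilde Z,S_v)\le C(\lambda(n)+\gamma(m)).
$$
Choosing $u$ and then $i\in u$ uniformly is the same as choosing $v=u\setminus\{i\}$ and then $i\notin v$ uniformly. Hence (3) yields
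$$
T_m\le\frac n{n-m+1}\,C(\lambda(n)+\gamma(m))\le2C(\lambda(n)+\gamma(m)).\qquad∎
$$

### A.2 Proof of the lower bounds in Thm. 3.1

We show that every ERM has $\sup_{\mathcal D}T_1\ge c\lambda(n)$, and that $\sup_{f,\mathcal D}T_m\ge c\gamma(m)$. This suffices because $T_m\ge T_1$ and $\gamma(1)\le\lambda(n)$.

**Lemma 4.** *Let $(\xi_x)$ be i.i.d. integrable variables with $\mathbb E\xi_x=-3/4$ and $\mathbb P(\xi_x\ge j)\ge e^{-21j}$ for all integers $j\ge1$. For any nonempty family $\mathcal A$ of subsets of a finite set,*
$$
21\,\mathbb E\max_{A\in\mathcal A}\sum_{x\in A}\xi_x\ge\log\sum_{A\in\mathcal A}e^{-39|A|}.
$$

*Proof.* We first check that $\mathbb E(t+21\xi_x)_+\ge\log(1+e^{t-39})$ for all real $t$. For $t\le17$, the event $\xi_x\ge\lceil(18-t)/21\rceil$ contributes at least $18e^{t-39}$. For $t\ge17$, the left side is at least $t-16\ge1+(t-39)_+$. It follows that
$$
\mathbb E\max\{\log a+21\xi_x,\log b\}\ge\log(e^{-39}a+b)\tag{4}
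$$
for $a,b>0$. The same holds if exactly one of $a,b$ is zero, since $21\,\mathbb E\xi_x\ge-39$.

Now induct on the size of the ground set, the empty case being trivial. Split $\mathcal A$ according to whether its members contain a given point $x$. Condition on $\xi_x$ and bound the expected maximum of the two parts from below by the maximum of their expectations. Apply the induction hypothesis to each part with $x$ removed, and then apply (4). ∎

**Every ERM has $\sup_{\mathcal D}T_1\ge d/32$.** Take inputs uniform on $d$ shattered points, with independent uniform labels. The population risk is $1/2$, and an ERM follows the majority label at each point. By (1), $\mathrm{gap}\ge\frac14\sqrt{d/n}$. Thm. 2.1 then gives $T_1\ge d/32$.

**Every ERM has $\sup_{\mathcal D}T_1\ge c\lambda(n)$.** By the previous step we may assume that $\lambda:=\lambda(n)\ge252d$. Let $\Omega$ and $g_0$ attain $\lambda$. Choose $x_*\in\Omega$ and a label $y_*$ taken at $x_*$ by at least half of the labelings in the ball. Put $\Omega'=\Omega\setminus\{x_*\}$ and $A(g)=\{x\in\Omega':g(x)\ne g_0(x)\}$. The sets $A(g)$ of these labelings form a family $\mathcal A$ of at least $e^\lambda/2$ sets, each of size at most $d$.

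For nonnegative integers $(k_x)_{x\in\Omega'}$ with sum $\kappa\le n/10$, define
$$
\mathcal D_k(x,1-g_0(x))=2k_x/n,\qquad\mathcal D_k(x,g_0(x))=8k_x/n,
$$
and put the remaining mass on $(x_*,y_*)$. Call these two kinds of examples at $x$ positive and negative, respectively, and let $N_x^\pm$ be their training counts. A hypothesis $g$ makes $\sum_xN_x^+-\sum_{x\in A(g)}(N_x^+-N_x^-)$ training errors on $\Omega'$. The hypotheses defining $\mathcal A$ make none at $x_*$. Therefore the output $h$ of any ERM satisfies
$$
\sum_{x\in A(h)}(N_x^+-N_x^-)\ge G:=\max_{A\in\mathcal A}\sum_{x\in A}(N_x^+-N_x^-).
$$

Let $E_i^\pm$ be the event that $\tilde X_{i,0}\in A(h)$ and $\tilde Z_{i,0}$ is positive, respectively negative. Let $a_i^\pm$ and $b_i^\pm$ be its probabilities given $S_i=0$ and $S_i=1$. When $S_i=1$, the example $\tilde Z_{i,0}$ is independent of $h$, so $b_i^-=4b_i^+$. Two applications of Lemma 1(b) with $V=(F_i,\tilde Z)$ give
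$$
\tfrac32I(F_i;S_i\mid\tilde Z)\ge\tfrac29(a_i^+-2b_i^+)+\tfrac19(b_i^--2a_i^-)=\tfrac29(a_i^+-a_i^-).
$$
Summing over $i$, we get
$$
T_1(f,\mathcal D_k)\ge\tfrac4{27}\,\mathbb EG.\tag{5}
$$

To choose $k$, draw its coordinates independently with $\mathbb P(k_x=j)=\frac{20}{21}21^{-j}$ for $j\ge0$. They have mean $1/20$ and variance $21/400$. Given $k$, let $\xi_x=\mathrm{Poi}(k_x)-\mathrm{Poi}(16k_x)$, with all Poisson variables independent. Then $\mathbb E\xi_x=-3/4$, and for $j\ge1$,
$$
\mathbb P(\xi_x\ge j)\ge\tfrac{20}{21}21^{-j}\cdot e^{-j}\cdot e^{-16j}\ge e^{-21j}.
$$
By Lemma 4, $G'=\max_{A\in\mathcal A}\sum_{x\in A}\xi_x$ satisfies $\mathbb EG'\ge\lambda/21-2d$.

We have $\mathbb E[G'\mid k]\le\kappa$ and $\mathbb E\kappa\le n/20$. On the event $\kappa>n/10$ we have $\kappa\le\frac{40}n(\kappa-\mathbb E\kappa)^2$, so this event contributes at most $3$ to $\mathbb EG'$. Hence we can fix $k$ with $\kappa\le n/10$ and
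$$
\mathbb E[G'\mid k]\ge\lambda/21-2d-3.
$$

Let examples from $\mathcal D_k$ arrive according to a rate-one Poisson process $N(\cdot)$, and use the first $n$ for training. We can realize $\xi_x$ as the number of positive arrivals at $x$ by time $n/2$, minus the number of negative arrivals at $x$ by time $2n$. Under this coupling,
$$
G\ge G'-(N(n/2)-n)_+-(n-N(2n))_+.
$$
By the inequality $(y-a)_+\le y^2/(4a)$ for $a>0$, the subtracted terms have means at most $1/4$ and $1/2$. Thus $\mathbb EG\ge\lambda/21-6d\ge\lambda/42$, and (5) proves the claim.

**Some algorithm has $T_m\ge c\gamma(m)$.** By the first step we may assume that $\gamma:=\gamma(m)\ge24$. Let $\Omega$ attain $\gamma$, and let $\mathcal D$ be uniform on $\Omega\times\{0,1\}$.

Let $g$ be uniform on $\mathcal H|_\Omega$, and let $Q$ be the set hit by $2m$ independent uniform draws from $\Omega$. Each point lies in $Q$ with probability at least $1-e^{-2}$. If $L$ is the number of labelings that agree with $g$ on $Q$, then Fact 3 gives
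$$
\mathbb E\log L=\gamma-H(g|_Q\mid Q)\le e^{-2}\gamma.
$$
Hence $\mathbb P(L>e^{2\gamma/3})\le\frac32e^{-2}$.

Put $k=\lfloor\gamma/6\rfloor\le n$, and assign an independent uniform labeling to each message in $\{0,1\}^k$. The labeling of a uniform message agrees on $Q$ with that of another message with probability at most
$$
\tfrac32e^{-2}+2^ke^{-\gamma/3}\le\tfrac32e^{-2}+e^{-4}<0.225.
$$
Fix an assignment satisfying this bound. The algorithm treats its first $k$ training labels as the message and outputs a hypothesis with the assigned labeling.

For any $u$ of size $m$, the inputs $\tilde X_u$ are $2m$ uniform draws, and $\tilde X_u$, the message and $S$ are independent. So some estimate $\hat y$ based on $(F_u,\tilde X_u)$ recovers the message with error probability below $0.225$, even conditionally on $S$. For $i\in u\cap[k]$, the event $\hat y_i\ne\tilde Y_{i,1}$ has probability $1/2$ given $S_i=0$ and at most $0.225$ given $S_i=1$. Lemma 1(b) gives $I(F_u;S_i\mid\tilde Z)\ge1/90$. Since the selectors are independent,
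$$
T_m\ge\frac nm\,\mathbb E_u\sum_{i\in u}I(F_u;S_i\mid\tilde Z)\ge\frac k{90}\ge\frac\gamma{720}.\qquad∎
$$

### A.3 Proof of Proposition 1

A star gives the lower bound, and the Sauer–Shelah lemma gives $\lambda(n)\le d\log(en/d)$. It remains to prove $\lambda(n)\le3d\log(e\mathfrak s/d)$ for finite $\mathfrak s$.

Let $g$ be uniform on the labelings in a ball attaining $\lambda(n)$, and let $g_1$ be a fixed one of them. Reveal $g$ along a uniformly random ordering $x_1,\dots,x_N$ of $\Omega$. Since $g$ and $g_1$ differ on at most $2d$ points, $\mathbb P(g(x_t)\ne g_1(x_t))\le2d/N$.

Call step $t$ *open* if both values at $x_t$ are consistent with $\mathcal H$ and the labels revealed earlier. Given $g$ and the set $\{x_1,\dots,x_t\}$, the points that would make step $t$ open if placed last form a star centered at $g$. So step $t$ is open with probability at most $\mathfrak s/t$. Other steps have zero conditional entropy.

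For $\theta\in(0,1]$, a bit with mean $p$ has entropy at most $p\log(1/\theta)+\theta$. This follows by comparison with the distribution $(1,\theta)/(1+\theta)$. Taking $\theta_t=dt/(\mathfrak sN)$ in the chain rule and using $N!\ge(N/e)^N$, we get
$$
\lambda(n)=H(g)\le\sum_{t=1}^N\Big(\frac{2d}N\log\frac1{\theta_t}+\frac{\mathfrak s}t\theta_t\Big)\le2d\log\frac{e\mathfrak s}d+d.\qquad∎
$$

### A.4 Proof of Thm. 3.2

The first statement follows from Corollary 1. Suppose $\mathfrak s=\infty$, and fix integers $J>4$ and $N$. Identify a star of size $N$ with $[N]$, and let $h_0,\dots,h_N$ be its hypotheses. In this proof and the next we encode data labels as signs. Let $\mathcal D$ be uniform on $[N]\times\{\pm1\}$.

**The algorithm.** Put $K=2^J$, $t=\sqrt{\log(J/4)}$ and $\nu=\sqrt{2KN/n}$. Split $[n]$ into blocks $I_a$, indexed by $a\in\{\pm1\}^J$, whose sizes differ by at most one. For $x\in[N]$, define $\Gamma_x\in\mathbb R^K$ by
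$$
\Gamma_{x,a}=\nu\sum_{i\in I_a}Y_i\mathbf 1\{X_i=x\}.
$$
The vectors $e_j=(a_j/\sqrt K)_a$, $j\in[J]$, are orthonormal. The algorithm outputs $h_x$ with probability
$$
\pi_x(\Gamma)=\frac{w(\Gamma_x)}{\sum_{x'}w(\Gamma_{x'})},\qquad w(y)=\prod_{j=1}^J\Big(1+\tfrac12\sin(t\langle e_j,y\rangle)\Big).
$$

Write $\Gamma=\bar\Gamma+\xi$, where $\bar\Gamma=\mathbb E[\Gamma\mid\tilde Z]$ and
$$
\xi_{x,a}=\frac\nu2\sum_{i\in I_a}\varepsilon_i\big(\tilde Y_{i,0}\mathbf 1\{\tilde X_{i,0}=x\}-\tilde Y_{i,1}\mathbf 1\{\tilde X_{i,1}=x\}\big).
$$
If $x$ is an input of pair $i$, then $F_i$ determines whether $h=h_x$. For such $x$, Lemma 1(b) gives
$$
\frac{|\mathbb E[\varepsilon_i\pi_x(\Gamma)\mid\tilde z]|}{\sqrt{\mathbb E[\pi_x(\Gamma)\mid\tilde z]}}\le\sqrt{2I(F_i;S_i\mid\tilde Z=\tilde z)}.
$$
Expanding $\xi$ and using the triangle inequality, we obtain
$$
\mathbb E\sum_{x,a}\frac{|\mathbb E[\xi_{x,a}\pi_x(\Gamma)\mid\tilde Z]|}{\sqrt{\mathbb E[\pi_x(\Gamma)\mid\tilde Z]}}\le\nu nB_1.
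$$
By symmetry in $x$, this is
$$
\sqrt n\,B_1\ge\frac1{\sqrt{2K}}\,\mathbb E\,\frac{\sum_a|\mathbb E[\xi_{1,a}\,N\pi_1(\bar\Gamma+\xi)\mid\tilde Z]|}{\sqrt{\mathbb E[N\pi_1(\bar\Gamma+\xi)\mid\tilde Z]}}.\tag{6}
$$

**Passing to the limit.** Let $n\to\infty$ with $N$ and $J$ fixed. By the central limit theorem, $\bar\Gamma$ converges in law to a standard Gaussian vector. Given $\tilde Z$, the vector $\xi$ is a sum of independent centered terms of norm at most $\nu$, and its covariance tends to the identity in probability by the law of large numbers. By Lindeberg's theorem and the convergence of second moments, its conditional law tends to the standard Gaussian law in the Wasserstein distance $W_1$, in probability.

The function $N\pi_1$ is Lipschitz and takes values in $[3^{-J},3^J]$. So the ratio in (6) is continuous in $\bar\Gamma$ and in the conditional law of $\xi$. By Fatou's lemma, the lower limit of (6) is at least the same expression with $\bar\Gamma$ and $\xi$ independent standard Gaussians, and with conditioning on $\bar\Gamma$.

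Now let $N\to\infty$ in this Gaussian expression. The vectors $\Gamma_x$ are i.i.d. and $\mathbb Ew(\Gamma_x)=1$, so $N\pi_1\to w(\Gamma_1)$ almost surely and boundedly. Let $G$ be standard Gaussian in $\mathbb R^K$, and put $\bar w(y)=\mathbb Ew(y+G)$. Gaussian integration by parts gives
$$
\liminf_{n\to\infty}\ \sup_{f,\mathcal D}\sqrt n\,B_1\ge\frac1{\sqrt{2K}}\,\mathbb E\frac{\|\nabla\bar w(G)\|_1}{\sqrt{\bar w(G)}}.\tag{7}
$$

**Evaluating the limit.** Write $y_j=\langle e_j,y\rangle$. Since $\frac12e^{-t^2/2}=J^{-1/2}$,
$$
\bar w(y)=\prod_{j=1}^J\big(1+J^{-1/2}\sin(ty_j)\big).
$$
Let $D_j$ be the derivative of $\bar w$ in direction $e_j$. By the Khintchine and Cauchy–Schwarz inequalities,
$$
\|\nabla\bar w\|_1=\frac1{\sqrt K}\sum_a\Big|\sum_ja_jD_j\Big|\ge c\sqrt{\frac KJ}\sum_j|D_j|.
$$
Let $\zeta$ be a standard normal variable. We have $\mathbb E|\cos t\zeta|\ge\mathbb E\cos^2t\zeta\ge1/2$. The inequality $\sqrt{1+v}\ge1+v/2-v^2/2$, valid for $v\ge-1$, gives $\mathbb E\sqrt{1+J^{-1/2}\sin t\zeta}\ge1-1/(2J)$. By independence of the coordinates $\langle e_j,G\rangle$,
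$$
\mathbb E\frac{|D_j(G)|}{\sqrt{\bar w(G)}}\ge\frac t{\sqrt J}\cdot\frac1{2\sqrt2}\Big(1-\frac1{2J}\Big)^{J-1}\ge\frac t{4\sqrt{2J}}.
$$
The right side of (7) is therefore at least $c\sqrt{\log(J/4)}$. Since $J$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Thm. 4.1

Fix integers $r,K\ge1$ with $M:=rK2^{K-1}\le n$. We construct $4M$ points in $\mathbb R^{4r}$ and an algorithm that outputs halfspaces and satisfies
$$
B_1\ge\tfrac1{12}\sqrt{rK/n}.\tag{8}
$$

**The points.** A *cell* is a tuple $Q=(l,j,\alpha_{1:j},\beta_{1:K+1-j})$, where $l\in[r]$, $j\in[K]$, and the last two entries are sign strings of the indicated lengths. Given strings $\alpha^l,\beta^l\in\{\pm1\}^K$ for each $l$, let $h(Q)=1$ if the strings of $Q$ are prefixes of $\alpha^l$ and $\beta^l$, and $h(Q)=0$ otherwise.

Reading full strings as binary integers, the prefix conditions become $a\le\alpha^l\le b$ and $a'\le\beta^l\le b'$, for integers determined by $Q$. Place $Q$ at the point with entries $(5^a,5^{-b},5^{a'},5^{-b'})$ in the $l$-th block of four coordinates and zeros elsewhere. Consider the vector whose $l$-th block is $(5^{-\alpha^l},5^{\alpha^l},5^{-\beta^l},5^{\beta^l})$ for each $l$. Its inner product with $Q$ is at most $4$ exactly when $h(Q)=1$. Thus every such $h$ is realized by a halfspace.

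**The algorithm.** The *parent* $\mathrm{pa}(Q)$ is obtained by deleting the last sign of both strings of $Q$. Let $\chi(Q)$ be the product of the deleted signs. There are $M$ parents, each with four cells. Let inputs be uniform over the cells, with independent uniform sign labels. For each parent $q$, put
$$
\Sigma_q=\sum_iY_i\,\chi(X_i)\mathbf 1\{\mathrm{pa}(X_i)=q\},\qquad\sigma_q=\operatorname{sign}\Sigma_q.
$$
For each $l$, the algorithm draws $(\alpha^l,\beta^l)=(\alpha,\beta)$ with probability
$$
4^{-K}\prod_{j=1}^K\Big(1+\alpha_j\beta_{K+1-j}\,\sigma_{(l,\,j,\,\alpha_{1:j-1},\,\beta_{1:K-j})}\Big).
$$
Factor $j$ is nonnegative and averages to one over either $\alpha_j$ or $\beta_{K+1-j}$. Summing successively over $\alpha_K,\dots,\alpha_{j+1}$ removes the factors after $j$. Summing next over $\beta_K,\dots,\beta_{K+2-j}$ removes those before $j$. Hence the probabilities sum to one, and for every cell $Q$,
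$$
\mathbb P(h(Q)=1\mid\text{training set})=2^{-K-1}\big(1+\chi(Q)\sigma_{\mathrm{pa}(Q)}\big)\le2^{-K}.\tag{9}
$$

**The information.** By Lemma 1(b) and (9),
$$
\sqrt{2I(F_i;S_i\mid\tilde Z=\tilde z)}\ge2^{K/2}\,\mathbb E[\varepsilon_i\tilde Y_{i,0}h(\tilde X_{i,0})\mid\tilde z].
$$
When $S_i=1$, the label $\tilde Y_{i,0}$ is independent of $h(\tilde X_{i,0})$. So the conditional expectation on the right has mean $\frac12\mathbb E[Y_ih(X_i)]$. By (9) and (1),
$$
\sum_i\mathbb E[Y_ih(X_i)]=2^{-K-1}\sum_q\mathbb E|\Sigma_q|\ge2^{-K-2}\sqrt{nM}.
$$
Therefore $B_1\ge\frac18\sqrt{M2^{-K}/n}$, which implies (8).

**Choice of parameters.** For halfspaces in $\mathbb R^p$, take $r=\lfloor p/4\rfloor$ and the largest $K$ with $M\le n$. Then $n<r4^K$, so $rK\ge cp\log(en/p)$. Thm. 2.1 extends the lower bound to all $m$ and gives the matching upper bound.

For the second statement, restrict the halfspaces to the $4M$ cells. This class has VC dimension at most $4r+1$ and star number at most $4M$. Take $r=\lfloor(d-1)/4\rfloor$ and the largest $K$ with $4M\le\min\{n,s\}$. Then $K\ge1$ and $\min\{n,s\}<d4^K$, so (8) gives the claim. ∎

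### A.6 Proof of Proposition 2

Fix $\tilde z$, and put $\theta_i^b=\mathbb E[\varepsilon_i\mathbf 1\{F_i=b\}]$ for $b\in\{0,1\}^2$. Every value of $F_i'$ has probability at least $1/16$. By Lemma 1(a),
$$
I(F_i';S_i)\le16\sum_{b'}\big(\mathbb E[\varepsilon_i\mathbf 1\{F_i'=b'\}]\big)^2\le16\Big(\sum_b|\theta_i^b|\Big)^2\le64\sum_b(\theta_i^b)^2.
$$
For fixed $b$, consider the sets $\{i:(g(\tilde x_{i,0}),g(\tilde x_{i,1}))=b\}$ with $g\in\mathcal H$. If they shatter $k\ge d$ indices, then $2^k\le(2ek/d)^d$. So their VC dimension is at most $Cd$, and Fact 2 gives
$$
\|\theta^b\|_2^2=\mathbb E\sum_i\theta_i^b\varepsilon_i\mathbf 1\{F_i=b\}\le C\sqrt d\,\|\theta^b\|_2.
$$
Hence $\sum_iI(F_i';S_i)\le Cd$.

Flipping changes a loss $\ell$ to $\frac14+\frac12\ell$ in expectation, so it halves the expected generalization gap. The proof of Thm. 3.1 of [1] uses only the array of predictions on the supersample and therefore applies to $F'$. This gives the first inequality of the proposition, and Cauchy–Schwarz gives the second. ∎
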